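# Optimal Performance Guarantees for Approximate Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a set function $f$ whose marginal gains lie within a factor $1\pm\delta$ of those of a non-decreasing submodular function $g$ of curvature at most $\alpha$. Gupta, Pequito and Bogdan introduced this class and bounded the performance of the greedy algorithm under a cardinality constraint. We determine the best possible approximation ratio for every $\delta$ and $\alpha$. It depends on whether $g$ can be evaluated. If it can, then with $\rho=(1-\delta)/(1+\delta)$ the optimal ratio is
$$\rho\,\min\Big\{1,\ \frac{e-\alpha}{e-\alpha(1-\rho)(e-1)}\Big\}.$$
If only $f$ can be evaluated, the optimal ratio is an explicit two-variable maximum, which is strictly smaller whenever $\delta,\alpha>0$. Local search attains both ratios, up to any $\epsilon>0$, under every matroid constraint. Exceeding either one takes exponentially many queries, even under a cardinality constraint. For $0<\delta,\alpha<1$, both ratios exceed the guarantee that follows from the recent optimal bound for weakly DR-submodular functions of bounded curvature. We also improve the guarantee of the greedy algorithm itself to one that is asymptotically exact.

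**Keywords:** approximate submodularity, curvature, matroids, non-oblivious local search, query complexity

## 1 Introduction

Many objectives in sensor selection and experimental design fail to be submodular, yet have marginal gains comparable to those of a submodular function. Gupta et al. (2018) formalized this as $\delta$-approximate submodularity. Their main theorem bounds the performance of the greedy algorithm in terms of the error $\delta$ and the curvature $\alpha$ of the submodular function, which we call the *surrogate*.

Stronger guarantees follow from work on larger classes. The best we know comes from Pedramfar and Aggarwal (2026), who found the optimal ratio for weakly DR-submodular functions of bounded curvature. To apply their result, one converts $(\delta,\alpha)$ into parameters of the objective and then discards the surrogate. This leaves three questions.

- What does the greedy algorithm really guarantee on this class?
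- What is the best guarantee of any efficient algorithm that evaluates only the objective?
- In applications the surrogate is often explicit. How much is gained by evaluating it?

**Main contributions.** We answer all three questions. Throughout, $\rho=(1-\delta)/(1+\delta)$.

**Greedy bound.** The effective curvature $1-\rho(1-\alpha)$ in the theorem of Gupta et al. can be lowered to $\alpha/(\alpha+\rho(1-\alpha))$. The resulting bound is exact as the budget grows (Theorem 3).

**Optimal ratios.** We give the optimal ratio when the surrogate is hidden (Theorem 4) and when it is visible (Theorem 5). Both hold for all matroids, and both come with matching exponential query lower bounds (Theorem 6).

**Value of the surrogate.** For $\delta=1/3$ and $\alpha=1/2$, the bound of Gupta et al. is $0.417$ for large budgets, and that of Pedramfar and Aggarwal is $0.420$. The optimal ratio is $0.427$ with a hidden surrogate and $0.485$ with a visible one. For $\delta\ge 1/(2e-3)\approx0.41$, the curvature of a visible surrogate has no effect on the optimal ratio.

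## 2 Preliminaries

Let $\Omega$ be a ground set of size $N$. We write $f_S(T)=f(S\cup T)-f(S)$ and identify an element with its singleton. All set functions vanish at $\emptyset$. Adding a non-negative constant to $f$ preserves every guarantee below.

**Definition 1.** Let $\rho\in(0,1]$, $\alpha\in[0,1]$ and $\kappa=1-\alpha$. The class $\mathcal C(\rho,\alpha)$ consists of the pairs $(f,g)$ in which $g$ is non-decreasing and submodular and, for all $S\subseteq\Omega$ and $a\notin S$,
$$\rho\,g_S(a)\le f_S(a)\le g_S(a),\qquad g_S(a)\ge\kappa\,g(a).\tag{1}$$

The second condition says that $g$ has total curvature at most $\alpha$. After rescaling $g$, the first is the condition $(1-\delta)g_S(a)\le f_S(a)\le(1+\delta)g_S(a)$ of Gupta et al. (2018). Their asymmetric version, with constants $\delta_l\le\delta_u$, corresponds to $\rho=\delta_l/\delta_u$. Summing (1) along a chain gives $\rho g_S(T)\le f_S(T)\le g_S(T)$.

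**Definition 2.** The surrogate is *hidden* if the algorithm has a value oracle for $f$ only. It is *visible* if the algorithm has value oracles for both $f$ and $g$. In either case $\rho$ and $\alpha$ are known constants.

We maximize $f$ over the independent sets of a matroid of rank $k$, given by an independence oracle. The constraint $|S|\le k$ is a special case. Elements that lie in no independent set are deleted. We denote an optimal base by $O$ and put $OPT=f(O)$.

We use the exchange theorem of Brualdi (1969): for any bases $S$ and $O$ there is a bijection $\pi:O\to S$, equal to the identity on $S\cap O$, such that $(S\setminus\pi(o))\cup o$ is a base for every $o\in O$.

For $t\in[0,1]$, the random set $S_t$ contains each element of $S$ independently with probability $t$. For every set function $f$,
$$\frac{d}{dt}\,\mathbb E f(S_t)=\sum_{s\in S}\mathbb E f_{S_t\setminus s}(s).\tag{2}$$

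## 3 Results

We first recall the known bounds and sharpen the one for the greedy algorithm. We then describe a local search, tune it for each kind of access, and show that both tunings are optimal. Complete proofs are in the Appendix.

### 3.1 Performance bound for the greedy algorithm

The greedy algorithm starts from $\emptyset$ and adds an element of largest $f$-gain $k$ times. Let $S_G$ be its output. For $x\in[0,1]$ put
$$\Gamma_k(x)=\frac1x\Big(1-\Big(1-\frac{\rho x}{k}\Big)^k\Big),\qquad \Gamma(x)=\lim_{k\to\infty}\Gamma_k(x)=\frac{1-e^{-\rho x}}{x},$$
with value $\rho$ at $x=0$. For $k\ge2$, $\Gamma_k$ is strictly decreasing.

**Theorem 1 (from Gupta et al., 2018).** *For $(f,g)\in\mathcal C(\rho,\alpha)$ and the constraint $|S|\le k$, we have $f(S_G)\ge\Gamma_k(1-\rho\kappa)\,OPT$.*

**Theorem 2 (from Pedramfar and Aggarwal, 2026).** *Let $0\le r\le\rho$ and let $f$ be non-decreasing. Suppose that, for $a\notin S\cup T$, we have $f_S(a)\ge rf_T(a)$ always and $f_S(a)\ge\rho f_T(a)$ when $S\subseteq T$. Then, under a matroid constraint, polynomially many queries suffice to attain, up to any $\epsilon>0$, the ratio*
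$$\max_{0\le s\le1}\big\{r+(1-r)(1-e^{-\rho s})-r(1-\rho)s\big\}.$$

By (1), Theorem 2 applies to $\mathcal C(\rho,\alpha)$ with $r=\rho\kappa$. We call the resulting ratio $R_{\rm PA}$. With a visible surrogate one can also run the $(1-\alpha/e)$-approximation of Sviridenko et al. (2017) on $g$, which gives $\rho(1-\alpha/e)$ for $f$.

Our first result keeps the algorithm and the hypotheses of Theorem 1.

**Theorem 3.** *Let $c=\alpha/(\alpha+\rho\kappa)$. For $(f,g)\in\mathcal C(\rho,\alpha)$ and the constraint $|S|\le k$,*
$$f(S_G)\ge\Gamma_k(c)\,OPT.$$
*The worst ratio over all instances and ways of breaking ties tends to $\Gamma(c)$ as $k\to\infty$.*

*Proof (sketch).* We follow the mixed gap $cf_S(O)+(1-c)g_S(O)$. A step outside $O$ with $f$-gain $\Delta$ and $g$-gain $u$ lowers $f_S(O)$ by at most $\Delta-\rho\kappa u$ and lowers $g_S(O)$ by at most $\alpha u$. The weight $c$ makes $u$ cancel. See Appendix A. ∎

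Since $1-c=\rho\kappa/(\alpha+\rho\kappa)$, Theorem 3 is strictly stronger than Theorem 1 whenever $\rho<1$, $\alpha<1$ and $k\ge2$.

### 3.2 Local search

Let $\mu$ be a non-negative measure on $[0,1]$ of total mass at most $3$. Following Filmus and Ward (2014), we search with a potential of the form
$$\Phi(S)=\int\frac{\mathbb E f(S_t)}{t}\,d\mu(t).$$
At $t=0$ the integrand means its limit $\sum_{s\in S}f(s)$.

> **Algorithm 1: Local search with input $(f,\mu,\epsilon)$**
>
> 1. Let $M=\max_af(a)$ and let $S$ be any base.
> 2. By sampling, estimate $\Phi(S')-\Phi(S)$ to within $\epsilon M/(4k)$ for every base $S'$ that differs from $S$ by one exchange.
> 3. If some estimate exceeds $\epsilon M/(2k)$, move to that base and return to step 2. Otherwise output $S$.

For a base $S$ define
$$F(t)=\mathbb Ef(S_t),\qquad v(t)=\sum_{o\in O}\mathbb E g_{S_t\setminus o}(o),\qquad D(t)=F'(t)-\rho v(t).\tag{3}$$

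**Lemma 1.** *Let $(f,g)\in\mathcal C(\rho,\alpha)$. Algorithm 1 can be run with a number of steps, queries and samples from $\mu$ that is polynomial in $N$, $1/\rho$ and $1/\epsilon$, so that with probability at least $1-2^{-N}$ its output satisfies $\int D\,d\mu\ge-\epsilon M$.*

### 3.3 Performance bound with a hidden surrogate

For $0\le t_1\le t_2\le1$ put $p=e^{-\rho(1-t_2)}$, $q=1-e^{t_1-t_2}$ and
$$\lambda=1-p+\rho p\,(t_1+q),\qquad \nu=\rho p\,t_1\Big(\frac{t_1}2+q\Big),\qquad \beta=\kappa(\rho-\lambda)-\alpha\nu.\tag{4}$$
Define
$$R_{\rm hid}(\rho,\alpha)=\max\{\lambda+\rho\beta\ :\ 0\le t_1\le t_2\le1,\ \beta\ge0\}.\tag{5}$$
The feasible set is compact and contains $(0,0)$.

**Theorem 4.** *With a hidden surrogate, for every matroid and every $\epsilon>0$, a randomized polynomial-time algorithm finds a base $S$ such that, with probability at least $1-2^{-N}$,*
$$f(S)\ge(R_{\rm hid}-\epsilon)\,OPT.$$

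*Proof (sketch).* Take a maximizer in (5). Run Algorithm 1 with the measure that has an atom of mass $\beta$ at $0$ and density
$$\omega(t)=\begin{cases}p,&0\le t\le t_1,\\ p\,e^{t-t_2},&t_1<t\le t_2,\\ e^{\rho(t-1)},&t_2<t\le1.\end{cases}\tag{6}$$
Each interval uses a different lower bound on $F'$. On the first, curvature limits how fast $v$ can fall. On the second, a fast fall of $v$ forces $g$, and hence $f$, to grow. On the third, $v$ is bounded below by the remaining gap in $f$. See Appendix B.2. ∎

Appendix C.3 locates a maximizer of (5) by a one-dimensional root search.

### 3.4 Performance bound with a visible surrogate

Define
$$R_{\rm vis}(\rho,\alpha)=\rho\,\min\Big\{1,\ \frac{e-\alpha}{e-\alpha(1-\rho)(e-1)}\Big\}.\tag{7}$$

**Theorem 5.** *With a visible surrogate, for every matroid and every $\epsilon>0$, a randomized polynomial-time algorithm finds a base $S$ such that, with probability at least $1-2^{-N}$,*
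$$f(S)\ge(R_{\rm vis}-\epsilon)\,OPT.$$
*The algorithm never evaluates $f$.*

*Proof (sketch).* Passing from $S$ to $O$ through $S\cup O$ gives
$$f(O)\le f(S)-g(S)+g(O)+(1-\rho)g_O(S).$$
We run Algorithm 1 on $g$, with a measure chosen to control $g(O)+(1-\rho)g_O(S)$ rather than $g(O)$ alone. See Appendix B.3. ∎

### 3.5 Optimality of the bounds

**Theorem 6.** *Fix $\rho\in(0,1]$, $\alpha\in[0,1]$ and $\epsilon>0$. For each kind of access there are $b>0$ and pairs $(N,k)$ with $N$ arbitrarily large such that the following holds. Every randomized algorithm for the constraint $|S|\le k$ that makes at most $e^{bN}$ value queries has, on some pair in $\mathcal C(\rho,\alpha)$, expected value at most*

1. *$(R_{\rm vis}+\epsilon)\,OPT$ if the surrogate is visible;*
2. *$(R_{\rm hid}+\epsilon)\,OPT$ if the surrogate is hidden.*

*The queried sets may have any size.*

*Proof (sketch).* We plant a random optimal set and make the oracle answers depend only on $|S|$, except on sets that are exponentially unlikely to be queried. For a hidden surrogate, the marginal gains follow a profile with three pieces that match the three intervals in (6). See Appendix C. ∎

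**Proposition 1.** *If $0<\rho<1$ and $0<\alpha<1$, then*
$$\max\{\Gamma(c),R_{\rm PA}\}<R_{\rm hid}<R_{\rm vis}\qquad\text{and}\qquad\rho(1-\alpha/e)<R_{\rm vis}.$$
*The two inequalities involving $R_{\rm vis}$ also hold for $\alpha=1$. The boundary values are those of Table 1.*

| Case | $R_{\rm PA}$ and $R_{\rm hid}$ | $R_{\rm vis}$ |
|---|---|---|
| $\rho=1$ | $1-\alpha/e$ | $1-\alpha/e$ |
| $\alpha=0$ | $\rho$ | $\rho$ |
| $\alpha=1$ | $1-e^{-\rho}$ | $\min\{\rho,\ \rho(e-1)/(1+\rho(e-1))\}$ |

*Table 1: The ratios on the boundary of the parameter range.*

## 4 Application

Let $W_S=\Lambda_0+\sum_{s\in S}x_sx_s^{T}$, with $\Lambda_0$ positive definite. Bayesian A-optimal design maximizes the variance reduction $f(S)=\operatorname{tr}W_\emptyset^{-1}-\operatorname{tr}W_S^{-1}$. Proposition 1 of Gupta et al. (2018) states that the first condition in (1) holds with the submodular function and constant
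$$g(S)=\frac{\log\det W_S-\log\det W_\emptyset}{\lambda_{\min}(W_\emptyset)},\qquad \rho=\frac{\lambda_{\min}(W_\emptyset)}{\lambda_{\max}(W_\Omega)}.$$
This surrogate is visible, and its curvature can be computed from $O(N)$ evaluations.

By Theorem 5, a local search that evaluates only log-determinants attains $R_{\rm vis}-\epsilon$ for the variance reduction. This holds under any matroid constraint, such as separate sensor budgets for separate regions. If $1/\rho\ge(e-1)/(e-2)\approx2.39$, the guarantee is $\rho-\epsilon$ for every curvature. Theorem 6 concerns the whole class, so it does not exclude better algorithms for this particular objective.

## 5 Numerical Comparison

Table 2 evaluates the formulas, with the greedy bounds taken as $k\to\infty$. With a hidden surrogate the gain over $R_{\rm PA}$ is modest, and by Theorem 6 no further gain is possible. Access to the surrogate can be worth considerably more.

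| $\rho$ | $\alpha$ | Theorem 1 | $R_{\rm PA}$ | Theorem 3 | $R_{\rm hid}$ | $\rho(1-\alpha/e)$ | $R_{\rm vis}$ |
|---|---|---|---|---|---|---|---|
| 0.9 | 0.1 | 0.8273 | 0.8428 | 0.8569 | **0.8583** | 0.8669 | **0.8724** |
| 0.9 | 0.5 | 0.7099 | 0.7314 | 0.7169 | **0.7315** | 0.7345 | **0.7584** |
| 0.9 | 1 | 0.5934 | 0.5934 | 0.5934 | **0.5934** | 0.5689 | **0.6073** |
| 0.5 | 0.2 | 0.4320 | 0.4378 | 0.4606 | **0.4613** | 0.4632 | **0.4945** |
| 0.5 | 0.5 | 0.4169 | 0.4201 | 0.4252 | **0.4267** | 0.4080 | **0.4846** |
| 0.5 | 1 | 0.3935 | 0.3935 | 0.3935 | **0.3935** | 0.3161 | **0.4621** |

*Table 2: Performance bounds, with the optimal ratios in bold. The last two columns require a visible surrogate.*

## 6 Related Work

Conforti and Cornuéjols (1984) introduced curvature and bounded the greedy algorithm in terms of it. Vondrák (2010) obtained their ratio for matroids by continuous greedy, using the gain of the current solution on top of the optimum. That quantity also enters our proof of Theorem 5. Sviridenko et al. (2017) proved that $1-\alpha/e$ is optimal, which is the case $\rho=1$ of Theorems 4–6. We use their idea of splitting off a modular part and adding a modular term to the potential of Filmus and Ward (2014).

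For non-submodular objectives, Das and Kempe (2011) introduced the submodularity ratio, and Bian et al. (2017) combined it with a generalized curvature. Neagu et al. (2026) extend that bound to batches. They treat runs that pick optimal elements by an induction on the missing ones, as we do in Appendix A. Harshaw et al. (2019) proved the barrier $1-e^{-\gamma}$ for $\gamma$-weakly DR functions. For matroid constraints see Thiery and Ward (2022), Fu et al. (2026) and the references there. Horel and Singer (2016) study a different model, in which values rather than marginal gains are approximated.

The closest work is that of Pedramfar and Aggarwal (2026). Their local search also combines a weighted average over random subsets with a term made of singleton values. The choice $t_1=t_2=0$ in (4) recovers the choice $s=1$ in Theorem 2. Their lower bounds also continue a profile until it becomes linear, and absorb errors in a small modular term. Their ratio is optimal for their class, which is larger than ours. The new ingredients here are the inequalities that follow $f$ and $g$ together, the measures that exploit them, and the matching hard pairs. Hiding a planted set from value queries goes back to Nemhauser and Wolsey (1978); see also Vondrák (2013).

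## 7 Conclusion

We have determined the value-oracle approximability of $\delta$-approximate submodular maximization for every error and curvature, with and without access to the surrogate. In both models, general matroids are no harder than a cardinality constraint. For large budgets and a hidden surrogate, the greedy algorithm is optimal exactly when $\alpha\in\{0,1\}$. We have not optimized running times, and we leave open whether the optimal ratios can be attained deterministically or with nearly linearly many queries.

---

Appendix A treats the greedy algorithm and Appendix B the local search. Appendix C proves the lower bounds, and Appendix D compares the ratios.

## Appendix A. Proof of Theorem 3

**The guarantee.** Let $|O|=k$ and put $Z(S)=cf_S(O)+(1-c)g_S(O)$. Then $Z(\emptyset)\ge OPT$ and $0\le Z(S)\le g_S(O)$.

Consider a greedy set $S$ with $j=k-|S|\ge1$ steps left. Put $Z=Z(S)$ and $r=|O\setminus S|\ge j$. Let $s$ be the next element chosen, and put $\Delta=f_S(s)$ and $u=g_S(s)$. By the greedy choice, (1) and submodularity,
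$$r\Delta\ge\sum_{o\in O\setminus S}f_S(o)\ge\rho\,g_S(O)\ge\rho Z.\tag{8}$$
For $1\le j\le r$ define
$$\phi(r,j)=\frac\rho r\sum_{i=0}^{j-1}\Big(1-\frac{\rho c}r\Big)^i\le\rho .$$
We show by induction on $j$ that the remaining steps gain at least $Z\phi(r,j)$ in total. This suffices, since $\phi(k,k)=\Gamma_k(c)$. The case $j=1$ is (8), so let $j\ge2$.

*Case $s\notin O$.* We have $g_{S\cup O}(s)\ge\kappa g(s)\ge\kappa u$. Hence
$$f_S(O)-f_{S\cup s}(O)=\Delta-f_{S\cup O}(s)\le\Delta-\rho\kappa u,$$
$$g_S(O)-g_{S\cup s}(O)=u-g_{S\cup O}(s)\le\alpha u.$$
Since $c\rho\kappa=(1-c)\alpha$, it follows that $Z(S\cup s)\ge Z-c\Delta$. The total gain is therefore at least $\Delta+(Z-c\Delta)\phi(r,j-1)$. This expression is non-decreasing in $\Delta$, so by (8) it is at least
$$Z\Big[\frac\rho r+\Big(1-\frac{\rho c}r\Big)\phi(r,j-1)\Big]=Z\phi(r,j).$$

*Case $s\in O$.* Here $Z(S\cup s)=Z-c\Delta-(1-c)u\ge Z-\Delta/\rho$. The total gain is at least $\Delta+(Z-\Delta/\rho)\phi(r-1,j-1)$. This is non-decreasing in $\Delta$ because $\phi\le\rho$. By (8) it is at least
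$$\frac{\rho Z}r\Big[1+\sum_{i=0}^{j-2}\Big(1-\frac{\rho c}{r-1}\Big)^i\Big].$$
It remains to check that $(1-\frac x{r-1})^i\ge(1-\frac xr)^{i+1}$ for $x\in[0,1]$ and $0\le i\le r-2$. This is clear for $i=0$. For $i\ge1$ the two sides agree at $x=0$. Their logarithmic derivatives satisfy $-\frac i{r-1-x}\ge-\frac{i+1}{r-x}$, because $i\le r-1-x$. This completes the induction.

**Tightness.** Let $\Omega$ be the disjoint union of $\{s_1,\dots,s_k\}$ and a $k$-set $O$. Put
$$\xi=\rho+\alpha(1-\rho)\Big(1-\frac1k\Big),\qquad u_i=\frac{\rho}{k\xi}\Big(1-\frac{\alpha\rho}{k\xi}\Big)^{i-1}.$$
For a set $S$ let $W=\sum_{s_i\in S}u_i\le1$, $y=|S\cap O|/k$ and $y'=\max\{y-1/k,0\}$. Define
$$g=W+y(1-\alpha W),\qquad d=\alpha(1-1/k)W+y'(1-\alpha W),\qquad f=\rho g+(1-\rho)d.$$

The $g$-gain of $s_i$ is $u_i(1-\alpha y)$, and the $g$-gain of an element of $O$ is $(1-\alpha W)/k$. So $g$ is non-decreasing and submodular, with curvature at most $\alpha$. The $d$-gain of $s_i$ is $\alpha u_i(1-1/k-y')$, which lies in $[0,u_i(1-\alpha y)]$. The $d$-gain of an element of $O$ is $0$ if $y=0$, and equals its $g$-gain otherwise. Thus $(f,g)\in\mathcal C(\rho,\alpha)$.

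At the set $\{s_1,\dots,s_{i-1}\}$, the $f$-gain of $s_l$ is $\xi u_l$ for $l\ge i$. The $f$-gain of each element of $O$ is $\rho(1-\alpha W)/k=\xi u_i$. So greedy may choose $s_1,\dots,s_k$. Their value is $\Gamma_k(\alpha/\xi)$, which tends to $\Gamma(c)$, while $f(O)=1-(1-\rho)/k$ tends to $1$. ∎

## Appendix B. Proofs of Lemma 1 and Theorems 4 and 5

### B.1 Lemma 1

If $M=0$, then $f$ and $g$ vanish and there is nothing to prove. Otherwise all marginal gains of $f$ lie in $[0,M/\rho]$. For $a\notin A$,
$$\Phi_A(a)=\int\mathbb Ef_{A_t}(a)\,d\mu(t).\tag{9}$$
So $\Phi_A(a)$ is the mean of a random variable in $[0,3M/\rho]$ that can be sampled with two queries. The change caused by exchanging $s$ for $a$ is $\Phi_{S\setminus s}(a)-\Phi_{S\setminus s}(s)$.

Suppose all estimates have the required accuracy. Each move then raises $\Phi$ by at least $\epsilon M/(4k)$. Since $0\le\Phi\le3kM/\rho$ on bases, there are at most $12k^2/(\rho\epsilon)$ moves. We stop the algorithm if it exceeds this number. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-2^{-N}$.

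On this event, no exchange raises $\Phi$ by more than $\epsilon M/k$ at the output $S$. Summing over Brualdi's bijection and using (2) and (9),
$$\sum_{o\in O}\Phi_{S\setminus\pi(o)}(o)\le\sum_{s\in S}\Phi_{S\setminus s}(s)+\epsilon M=\int F'\,d\mu+\epsilon M.$$
For every $o\in O$ we have $S_t\setminus\pi(o)\subseteq S_t\setminus o$, because either $o\notin S$ or $\pi(o)=o$. Hence
$$f_{S_t\setminus\pi(o)}(o)\ge\rho\,g_{S_t\setminus\pi(o)}(o)\ge\rho\,g_{S_t\setminus o}(o).$$
By (9), $\sum_o\Phi_{S\setminus\pi(o)}(o)\ge\rho\int v\,d\mu$, and the lemma follows. ∎

### B.2 Theorem 4

The measure defined by (6) and the atom $\beta$ has mass at most $2$. Let $S$ be the output of Algorithm 1. Put $w(A)=\sum_{a\in A}g(a)$ and
$$U=w(S),\qquad H(t)=\mathbb Eg(S_t)-\kappa Ut,\qquad Y(t)=F(t)-\rho\kappa Ut,\qquad B=OPT-\kappa U.$$

Suppose $\tilde g$ is submodular and $0\le\tilde f_A(a)\le\tilde g_A(a)$ for all $A$ and $a\notin A$. Then for every $A$,
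$$\sum_{o\in O}\tilde g_{A\setminus o}(o)\ge\tilde g_A(O)\ge\tilde f_A(O)\ge\tilde f(O)-\tilde f(A).\tag{10}$$
By (1), this applies to $\tilde f=\tilde g=g-\kappa w$. It also applies to $\tilde f=f-\rho\kappa w$ and $\tilde g=g-\rho\kappa w$. Take $A=S_t$ and take expectations. The multiples of $w(O)$ cancel, and we obtain
$$v\ge g(O)-H\ge OPT-H,\qquad v\ge OPT-Y.$$
Since $Y'=D+\rho(v-\kappa U)$, it follows that
$$Y'\ge D+\rho(B-H),\tag{11}$$
$$Y'\ge D+\rho(B-Y).\tag{12}$$
From (1), (2) and submodularity we also have
$$Y'\ge\rho H',\qquad H(t)\le\alpha Ut.\tag{13}$$

*The interval $[0,t_1]$.* Integrating (11) and using $H(t)\le\alpha Ut$ gives
$$Y(t_1)\ge\int_0^{t_1}D\,dt+\rho Bt_1-\rho\alpha U\frac{t_1^2}2 .$$

*The interval $[t_1,t_2]$.* Combine (11) and $Y'\ge\rho H'$ with weights $e^{t-t_2}$ and $1-e^{t-t_2}$. This gives
$$Y'\ge e^{t-t_2}(D+\rho B)+\rho\,\frac d{dt}\big[(1-e^{t-t_2})H\big].$$
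Integrating and using $H(t_1)\le\alpha Ut_1$,
$$Y(t_2)-Y(t_1)\ge\int_{t_1}^{t_2}e^{t-t_2}D\,dt+\rho q\,(B-\alpha Ut_1).$$

*The interval $[t_2,1]$.* Multiplying (12) by $e^{\rho(t-1)}$ and integrating gives
$$Y(1)\ge pY(t_2)+(1-p)B+\int_{t_2}^1e^{\rho(t-1)}D\,dt.$$

Together the three bounds say that $Y(1)\ge\int_0^1\omega D\,dt+\lambda B-\alpha\nu U$. Therefore
$$f(S)=Y(1)+\rho\kappa U\ge\int_0^1\omega D\,dt+\lambda\,OPT+\beta U.$$
Finally, $U\ge F'(0)=D(0)+\rho v(0)\ge D(0)+\rho\,OPT$. Since $\beta\ge0$,
$$f(S)\ge(\lambda+\rho\beta)\,OPT+\int D\,d\mu .$$
Lemma 1 and $M\le OPT$ complete the proof. ∎

### B.3 Theorem 5

Put
$$\chi=\max\Big\{0,\ \frac{1-(1-\rho)(e-1)}{1+(1-\rho)\kappa}\Big\}\in[0,1].$$
Run Algorithm 1 on $g$, with the measure that has density $e^t$ and an atom of mass $\chi\kappa$ at $0$. Its total mass is at most $e$. Let $S$ be the output, and define $w,U,H,v$ as before. Apply Lemma 1 to the pair $(g,g)\in\mathcal C(1,\alpha)$. With the stated probability, $\int D\,d\mu\ge-\epsilon M$, where now
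$$D=H'+\kappa U-v,\qquad M=\max_ag(a)\le OPT/\rho.$$

The function $h=g-\kappa w$ is non-decreasing and submodular. We have $\mathbb Eh_O(S_t)\ge t\,h_O(S)$. Indeed, order the elements of $S$. Each is sampled with probability $t$, and then gains at least as much as it does after all its predecessors. The first inequality in (10) now gives
$$v(t)\ge\kappa w(O)+\mathbb Eh(S_t\cup O)-H(t)\ge g(O)+t\,h_O(S)-H(t).$$
Thus $H'+H\ge D+g(O)-\kappa U+t\,h_O(S)$. Multiply by $e^t$ and integrate over $[0,1]$. Since $\int_0^1te^t\,dt=1$ and $g(S)=H(1)+\kappa U$,
$$e\,g(S)\ge\int_0^1e^tD\,dt+(e-1)g(O)+\big[\kappa U+h_O(S)\big].$$
The bracket is at least $g_O(S)$. It is also at least $\kappa U=\kappa(D(0)+v(0))\ge\kappa(D(0)+g(O))$. Combining these two bounds with weights $1-\chi$ and $\chi$ gives
$$e\,g(S)+\epsilon M\ge(e-1+\chi\kappa)\,g(O)+(1-\chi)\,g_O(S).\tag{14}$$

Let $C=\rho/R_{\rm vis}\ge1$. We claim that
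$$g(O)+(1-\rho)g_O(S)\le(C+1-\rho)\,g(S)+\epsilon M.\tag{15}$$
First suppose $(1-\rho)(e-1)\le1$, and put $J=e-1+\chi\kappa\ge1$. Direct calculation gives
$$J=\frac{e-\alpha}{1+(1-\rho)\kappa},\qquad 1-\chi=(1-\rho)J,\qquad \frac eJ=C+1-\rho.$$
Dividing (14) by $J$ proves (15).

Otherwise $\chi=0$ and $C=1$. Divide (14) by $e-1$, and add the inequality $g(S)\ge g_O(S)$ with the positive weight $1-\rho-\frac1{e-1}$. This again gives (15).

By (1) and (15),
$$\begin{aligned}OPT&=f(S)+f_S(O)-f_O(S)\le f(S)+g_S(O)-\rho g_O(S)\\&=f(S)-g(S)+g(O)+(1-\rho)g_O(S)\\&\le f(S)+(C-\rho)g(S)+\epsilon M\le\frac C\rho f(S)+\epsilon M.\end{aligned}$$
Multiply by $R_{\rm vis}=\rho/C$ and use $R_{\rm vis}M\le\rho M\le OPT$. ∎

## Appendix C. Proof of Theorem 6

### C.1 Hiding a planted set

In this appendix $O$ is a planted $k$-set, so $OPT\ge f(O)$. Fix $\theta\in(0,1)$ and $L\ge1$. Put $m=\lfloor\theta k\rfloor$ and $N=\lceil e^2L/\theta\rceil k$. For a set $S$ define
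$$j=\max\{|S\cap O|-m,\,0\},\qquad i=|S|-j.\tag{16}$$
Adding an element to $S$ raises exactly one of $i$ and $j$ by one.

**Lemma 2.** *Suppose that an instance is given for every $k$-set $O$, with the following properties.*

- *Whenever $|S\cap O|\le m$ or $|S|\ge Lk$, the oracle answer at $S$ is given by one function of $|S|$ that does not depend on $O$.*
- *Whenever $|S|\le k$ and $|S\cap O|\le m$, we have $f(S)\le R\,f(O)$.*

*Then every algorithm making at most $Q$ queries has expected ratio at most $R+(Q+1)e^{-\theta k}$ on one of these instances.*

*Proof.* Fix the random bits and run the algorithm on the answers that depend only on $|S|$. This fixes at most $Q$ queries and one output. Choose $O$ uniformly at random. A fixed set $S$ with $|S|\le Lk$ has $|S\cap O|>m$ with probability at most
$$\binom{|S|}{m+1}\Big(\frac kN\Big)^{m+1}\le\Big(\frac{eLk^2}{(m+1)N}\Big)^{m+1}\le e^{-\theta k}.$$
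Outside at most $Q+1$ such events, the true run equals the fixed run and has ratio at most $R$. Averaging over the random bits and over $O$ proves the lemma. ∎

For $Q\le e^{\theta k/2}=e^{\Omega(N)}$ the error term tends to zero. It remains to construct the instances.

### C.2 Visible surrogate

Let $0<\theta<1/e$ and $L=1+\ln(1/\theta)$. Define
$$G(i,j)=\kappa\,\frac{i+j}k+\alpha\min\Big\{1-\Big(1-\frac1k\Big)^i\Big(1-\frac jk\Big),\ 1-\theta\Big\}.$$
With $(i,j)$ as in (16), put
$$g(S)=G(i,j),\qquad d(S)=G(\max\{i,k\},j)-G(k,0),\qquad f=\rho g+(1-\rho)d.$$

*Membership in the class.* Consider the first argument of the minimum as a set function. An element outside $O$ gains $\frac1k(1-\frac1k)^i(1-\frac jk)$. An element of $O$ gains $\frac1k(1-\frac1k)^i$, whether it raises $j$ or raises $i$ while $j=0$. These gains are non-negative and do not increase as $S$ grows. Truncation at a constant preserves monotone submodularity. So $g$ is submodular with all gains in $[\kappa/k,1/k]$, and its curvature is at most $\alpha$.

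A step in $i$ changes $d$ by $0$ if $i<k$, and by the change in $g$ otherwise. A step in $j$ changes $d$ by $G(i',j+1)-G(i',j)\ge0$, where $i'=\max\{i,k\}\ge i$. This difference is non-increasing in $i'$, because the untruncated increment decreases in $i'$ while the untruncated value increases. Hence $0\le d_S(a)\le g_S(a)$, and $(f,g)\in\mathcal C(\rho,\alpha)$.

*Hiding.* If $|S\cap O|\le m$, then $(i,j)=(|S|,0)$. If $|S|\ge Lk$, then $i\ge k\ln(1/\theta)\ge k$, the truncation is active, and $G(i,j)=G(|S|,0)$. In both cases $f$ and $g$ take the values they have at $(|S|,0)$.

*Values.* A feasible set with $j=0$ has $f(S)\le\rho G(k,0)$, and $G(k,0)\to1-\alpha/e$ as $k\to\infty$. Also
$$g(O)=1-\alpha\theta,\qquad d(O)\ge1+\kappa-\theta-G(k,0).$$
For small $\theta$ and large $k$, Lemma 2 therefore applies with $R$ arbitrarily close to
$$\frac{\rho(1-\alpha/e)}{\rho+(1-\rho)(\kappa+\alpha/e)}=\frac{\rho(e-\alpha)}{e-\alpha(1-\rho)(e-1)}.$$
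Since $\mathcal C(\rho,0)\subseteq\mathcal C(\rho,\alpha)$, the construction with curvature $0$ gives the bound $\rho$ as well. This proves part 1. ∎

### C.3 Hidden surrogate

Assume first that $0<\rho<1$ and $0<\alpha<1$. We reuse the letters $F$ and $v$ for the functions that play the roles of those in (3). Statements about derivatives exclude finitely many values of $x$.

**Step 1: the profile.** Let $\eta=1/\rho-1$. For $\sigma\in[\eta,\eta/\alpha]$ put $V=1+\alpha\sigma\in(1,1/\rho]$ and
$$z_0(x)=\begin{cases}1+\sigma-x,&0\le x\le\sigma,\\ e^{\sigma-x},&x\ge\sigma,\end{cases}\qquad \psi(x)=z_0(x)+\rho\int_0^xz_0-(1+\sigma).$$
Explicitly,
$$\psi(x)=\begin{cases}\rho x\,(\sigma-\eta-x/2),&x\le\sigma,\\ \rho\big[\sigma(\sigma-2\eta)/2-\eta(1-e^{\sigma-x})\big],&x\ge\sigma.\end{cases}$$
Define
$$\tau=\begin{cases}2(\sigma-\eta),&\sigma\le2\eta,\\ \sigma-\ln\big(1-\frac{\sigma(\sigma-2\eta)}{2\eta}\big),&\sigma\ge2\eta,\end{cases}$$
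with $\tau=\infty$ if the argument of the logarithm is not positive. Then $\tau$ is a continuous function of $\sigma$ with values in $[0,\infty]$. We have $\psi\ge0$ up to $\tau$, and $\psi(\tau)=0$ if $\tau$ is finite.

Let $z=z_0$ up to $\tau$, and let $z(x)=z_0(\tau)e^{-\rho(x-\tau)}$ afterwards. Since $\tau\ge\sigma-\eta$, a finite $\tau$ satisfies $z_0(\tau)\le1/\rho$. Hence $z$ is convex, decreases strictly to $0$, and satisfies
$$\min\{1,\rho z\}\le-z'\le\min\{1,z\}.\tag{17}$$
Moreover,
$$z(x)+\rho\int_0^xz-(1+\sigma)=\begin{cases}\psi(x),&x\le\tau,\\0,&x\ge\tau.\end{cases}\tag{18}$$

Put
$$v=\max\{\kappa+\alpha z,\ \kappa V\},\qquad F(x)=\rho\int_0^xv.$$
Then $v$ is convex and non-increasing, with $v(0)=V$ and $-v'\le\alpha$. It becomes constant at the point $X$ where $z(X)=\kappa\sigma$. We have $X>1$, because $z(1)\ge\sigma$.

**Step 2: the choice of $\sigma$.** Set $t_2=\min\{\tau,1\}$ and $t_1=\min\{\sigma,t_2\}$, and define $p,q,\lambda,\nu,\beta$ as in Section 3.3. Either $q=0$ or $t_1=\sigma$, and in both cases
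$$\int_0^{t_2}z=(t_1+q)(1+\sigma)-t_1(t_1/2+q).$$
If $t_2<1$, then $t_2=\tau$, and (18) gives
$$\rho\int_{t_2}^1z=(1-p)z(t_2)=(1-p)\Big(1+\sigma-\rho\int_0^{t_2}z\Big).$$
If $t_2=1$, the two outer expressions both vanish. So in all cases $\rho\int_0^1z=\lambda(1+\sigma)-\nu$. Using $\alpha(1+\sigma)=V-\kappa$, we obtain
$$F(1)/V=\lambda+\beta/V.\tag{19}$$

Now $\beta$ is continuous in $\sigma$. At $\sigma=\eta$ we have $t_1=t_2=0$ and $\beta=\kappa(\rho-1+e^{-\rho})>0$. Let $\sigma^*$ be a zero of $\beta$ in $[\eta,\eta/\alpha]$ if there is one. Otherwise let $\sigma^*=\eta/\alpha$, where $\beta>0$ and $V=1/\rho$. In both cases $\sigma^*>\eta$, and at $\sigma^*$
$$\beta\ge0,\qquad F(1)/V=\lambda+\rho\beta\le R_{\rm hid}.\tag{20}$$

Call $\sigma$ *admissible* if $\min\{\sigma,\tau\}<1$. An inadmissible $\sigma$ has $t_1=t_2=1$ and $\beta=-\alpha\rho/2<0$. So both $\eta$ and $\sigma^*$ are admissible. In Steps 3 and 4, $\sigma$ is any admissible value.

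**Step 3: a continuous pair.** Let $d_0(x)=V+\rho\kappa x-F(x)$. We claim that
$$\rho v<d_0\le v\qquad\text{on }[0,X].\tag{21}$$
On this interval $d_0=\kappa+\alpha(1+\sigma-\rho\int_0^xz)$. By (18), $d_0=v-\alpha\psi$ for $x\le\tau$, and $d_0=v$ for $x\ge\tau$. It remains to prove the strict inequality for $x\le\tau$. There
$$(d_0-\rho v)'=-\rho\alpha(z+z')=-\rho\alpha\max\{\sigma-x,0\}.$$
Using admissibility and $\rho\alpha\sigma\le1-\rho$, we get
$$d_0-\rho v\ge(1-\rho)V-\rho\alpha\sigma\min\{\sigma,\tau\}\ge(1-\rho)(V-1)>0.$$
This proves (21).

Beyond $X$, the function $d_0$ decreases at the constant rate $\rho\kappa(V-1)>0$. So it reaches $\rho\kappa V$ at a point $X'>X$. Put $d(x)=d_0(\min\{x,X'\})$. Then $\rho v\le d\le v$ everywhere. On $[0,\infty)\times[0,1]$ define
$$\hat g(x,y)=\kappa x+V-(1-y)v(x),\qquad \hat f(x,y)=F(x)+y\,d(x).$$
Both functions vanish at the origin. The derivatives
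$$\hat g_x=\kappa-(1-y)v'\in[\kappa,1],\qquad \hat g_y=v\in[\kappa V,V]\tag{22}$$
are non-increasing in both variables. We also have
$$\rho\,\hat g_x\le\hat f_x\le\hat g_x,\qquad \rho\,\hat g_y\le\hat f_y\le\hat g_y.\tag{23}$$
The second pair of inequalities is $\rho v\le d\le v$. The first pair is affine in $y$, so it suffices to check the two ends.

- At $y=1$ we have $\hat g_x=\kappa$. Also $\hat f_x=\rho\kappa$ for $x<X'$, and $\hat f_x=\rho\kappa V$ for $x>X'$. Both values lie in $[\rho\kappa,\kappa]$.
- At $y=0$ we have $\hat f_x=\rho v$, so we need $\rho v\le\kappa-v'\le v$. For $x<X$, (17) and $\rho v\le1$ give $\rho v\le\min\{1,\kappa+\alpha\rho z\}\le\kappa-v'\le\kappa+\alpha z=v$. For $x>X$ the requirement reads $\rho\kappa V\le\kappa\le\kappa V$, which holds.

The inequalities (23) are stable in the following sense. There is $K\ge1$ such that, for $\theta<X'-X$, they hold up to an additive error $K\theta$ when $\hat f$ and $\hat g$ are differentiated at two points at $\ell_\infty$-distance at most $\theta$. Indeed, either both points have $x<X'$, where $\nabla\hat f$ is Lipschitz, or both have $x>X$, where $\nabla\hat g$ is constant.

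**Step 4: the set functions.** Fix $\zeta>0$. Choose $0<\theta<\min\{1,X'-X\}$ with $K\theta\le(1-\rho)\zeta/2$, and put $L=X'+1$. With $(i,j)$ as in (16), define
$$g(S)=\hat g\Big(\frac{|S\setminus O|}k,\frac{|S\cap O|}k\Big)+\zeta\frac{|S|}k,\qquad f(S)=\hat f\Big(\frac ik,\frac jk\Big)+\frac{1+\rho}2\,\zeta\frac{|S|}k.$$

When an element is added, the change in $\hat g$ or $\hat f$ is $1/k$ times the average of a partial derivative along a segment. By (22), $g$ is non-decreasing and submodular, with curvature at most $\alpha$.

Let $A_g$ and $A_f$ be the two averages for an element $a\notin S$. We claim that
$$\rho A_g-K\theta\le A_f\le A_g+K\theta.$$
If $a\notin O$ or $|S\cap O|\ge m$, the two segments are translates of each other by at most $\theta$ in each coordinate. The claim then follows from the stability of (23). Otherwise $A_g=v(x_0)$ with $x_0=|S\setminus O|/k$, and $A_f$ is the average of $\rho v$ over a subinterval of $[x_0,x_0+\theta]$. The claim then follows because $v$ is $1$-Lipschitz.

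The modular terms leave a margin of $(1-\rho)\zeta/2\ge K\theta$ on each side. Hence $\rho g_S(a)\le f_S(a)\le g_S(a)$, and $(f,g)\in\mathcal C(\rho,\alpha)$.

If $|S\cap O|\le m$, then $\hat f(i/k,j/k)=F(|S|/k)$. The same holds if $|S|\ge Lk$, since then $i/k\ge X'$, and beyond $X'$ we have $d=F'=\rho\kappa V$. Only $f$ can be queried, so Lemma 2 applies with
$$R=\frac{F(1)+\zeta}{\hat f(m/k,\,1-m/k)}.$$
As $\zeta,\theta\to0$ this tends to $F(1)/V$, uniformly in $k$. Taking $\sigma=\sigma^*$ and using (20) proves part 2 for $0<\rho,\alpha<1$.

Comparing these lower bounds with Theorem 4 also shows that
$$R_{\rm hid}\le F(1)/V\ \text{ for every admissible }\sigma,\quad\text{with equality at }\sigma^*.\tag{24}$$
In particular, the pair $(t_1,t_2)$ belonging to $\sigma^*$ is a maximizer of (5).

**Step 5: the boundary cases.** If $\rho=1$, the pair $(0,0)$ in (5) gives $R_{\rm hid}\ge1-\alpha/e=R_{\rm vis}$. If $\alpha=0$, the pair $(1,1)$ gives $R_{\rm hid}\ge\rho=R_{\rm vis}$. In both cases part 2 follows from part 1.

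If $\alpha=1$ and $\rho<1$, the pair $(0,0)$ gives $R_{\rm hid}\ge1-e^{-\rho}$. Apply Steps 3 and 4 with a curvature $\alpha'<1$ and with $\sigma=\eta$. These instances belong to $\mathcal C(\rho,1)$. By (19), their ratio $F(1)/V$ tends to $1-e^{-\rho}$ as $\alpha'\to1$. ∎

## Appendix D. Proof of Proposition 1

The values of $R_{\rm hid}$ in Table 1 follow from Step 5 and Theorem 4. Theorem 2 attains the same values with $s=0$ or $s=1$, and by Theorem 6 it cannot exceed them. The values of $R_{\rm vis}$ follow from (7).

Now let $0<\rho,\alpha<1$. Take $\sigma=\sigma^*$ in Appendix C.3 and put $\bar F=F/V$, so that $\bar F(1)=R_{\rm hid}$ by (24). On $[0,1]$ we have
$$v>\kappa V,\qquad v\ge V-\alpha x,\qquad v\ge V+\rho\kappa x-F.\tag{25}$$
The last inequality is strict for small $x>0$, because $\sigma^*>\eta$ makes $\psi$ positive there.

*Comparison with $\Gamma(c)$.* Combine the last two inequalities of (25) with weights $1-c$ and $c$. This gives $\bar F'\ge\rho(1-c\bar F)$, strictly on an interval. Integrating with the factor $e^{\rho cx}$ gives $\bar F(1)>\Gamma(c)$.

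*Comparison with $R_{\rm PA}$.* Let $r=\rho\kappa$. Since $1/V\ge\rho$, the last inequality of (25) gives $\bar F'\ge\rho(1+\rho rx-\bar F)$. Integrating with the factor $e^{\rho x}$ gives
$$\bar F(s)\ge\rho rs+(1-r)(1-e^{-\rho s}),$$
strictly for $s>0$. The first inequality of (25) gives $\bar F(1)-\bar F(s)\ge r(1-s)$, strictly for $s<1$. Adding these at the maximizing $s$ of Theorem 2 gives $R_{\rm hid}>R_{\rm PA}$.

*Comparisons with $R_{\rm vis}$.* Apply (24) and (19) at $\sigma=\eta$, and use $V\ge1$. This gives
$$R_{\rm hid}\le\kappa\rho+\alpha(1-e^{-\rho}),$$
which also holds for $\alpha=1$. The function $(1-e^{-\rho})/\rho=\int_0^1e^{-\rho t}\,dt$ is convex in $\rho$, so it is at most $1-\rho/e$ on $[0,1]$. Hence $R_{\rm hid}\le\rho(1-\alpha\rho/e)<\rho$. Furthermore,
$$\Big(1-\frac{\alpha\rho}e\Big)\big(e-\alpha(1-\rho)(e-1)\big)-(e-\alpha)=\alpha(1-\rho)\Big[1-(e-1)\Big(1-\frac{\alpha\rho}e\Big)\Big]<0,$$
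because $(e-1)^2>e$. So $\rho(1-\alpha\rho/e)<R_{\rm vis}$. Both $R_{\rm hid}$ and $\rho(1-\alpha/e)$ are at most $\rho(1-\alpha\rho/e)$, which proves the two remaining inequalities. ∎
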